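# On Universal Prediction without a Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solomonoff's prior $M$ counts time from the first observation, and its fear of an exception peaks whenever the count is a simple number. If the start of the sequence is unknown or irrelevant, a prior should be invariant under shifts of time. I show that there is an essentially unique universal enumerable prior $S$ with this symmetry, and determine what it gains and loses. After $n$ sunrises it gives doom a probability of order $2^{-K(\lfloor\log n\rfloor)}/n$, so the peaks are smoothed out. A single exception in the data brings them back, now at constant height. The main result concerns stationary sources, where a clock ought to be useless. There $M$ beats $S$ by at most $\frac12\log n+O(\log\log n)$ bits, and for a generic ergodic source the leading term is attained along infinitely many $n$. Without the requirement of enumerability, the price of stationarity is bounded.

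**Keywords.** Sequence prediction, Solomonoff prior, Kolmogorov complexity, stationarity, symmetry principle, magic numbers, law of succession, redundancy.

## 1 Introduction

> *"... we find no vestige of a beginning, no prospect of an end."*
> James Hutton (1788)

Does a forecaster need to know what day it is? Should the sun be more likely to fail on day $2^{20}$ of our records than on the days around it? If the laws generating the data do not change, can a calendar be of any use?

Solomonoff's prior $M$ [Sol64] is the standard candidate for a universal predictor, and it does use a calendar. Hutter [Hut07, Sec. 5] proved that $M(0|1^n)$ has order $2^{-K(n)}$, which spikes at simple or "magic" $n$. He remarked that we seldom know when a sequence began, and that averaging over its length should remove the spikes. The same paper reviews the principle that a prior should respect the symmetries of the problem, and shows that $M$ competes with all computable mixtures even in incomputable environments.

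Together these observations suggest a question. *Is there a universal prior that is invariant under time shifts, and is it as good as $M$ when the environment is time-invariant too?* The goal of this paper is to answer it. Such a prior $S$ exists, and it is not as good. In the worst stationary environment it loses $\frac12\log n$ bits, which is the usual cost of learning one real parameter.

Section 2 constructs $S$. Section 3 determines its spikes in two basic situations. Section 4 states the price of stationarity and compares it with earlier work. Section 5 discusses limitations. The longer proofs are in Appendix A.

The construction of $S$ follows Levin's pattern [ZL70], and bound (11) is a standard fixed point argument. To my knowledge $S$ has not been studied before. The main technical results are the upper bound (12b) and the matching lower bounds (13) and (14).

## 2 The Universal Stationary Prior

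I first define stationarity for priors that may leak probability, and then show that the enumerable ones have a largest element.

**Notation.** The alphabet $\mathcal X$ is finite and contains $0$ and $1$. The empty string is $\epsilon$, the length of $x$ is $|x|$, and logarithms are binary. A *semimeasure* is a function $\nu:\mathcal X^*\to[0,1]$ with $\nu(x)\ge\sum_a\nu(xa)$. It predicts by $\nu(a|x)=\nu(xa)/\nu(x)$. A function $g\ge0$ is *enumerable* if it is the limit of a computable increasing sequence of rational, finitely supported *stages* $g_t$. The symbols $\overset{+}{\le}$ and $\overset{\times}{\le}$ hide additive and multiplicative constants. These never depend on $n$, but may depend on a fixed computable environment if one is named.

Fix a universal monotone machine, and let $\lambda$ be the uniform measure on its input tapes. Then $M(x)$ is the measure of the tapes that print an output starting with $x$, and $M_t(x)$ is the same after $t$ steps. Every enumerable semimeasure satisfies $2^{-K(\nu)}\nu\overset{\times}{\le}M$, where $K$ is prefix complexity. I use the following facts [LV97; Hut07, Sec. 3]:

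$$
\begin{aligned}
&a)\ \ \textstyle\sum_n2^{-K(n)}\le1\ \text{ and }\ K(n)\overset{+}{\le}2\log n,\\
&b)\ \ q(n)\overset{\times}{\le}2^{-K(n)}\ \text{ for each fixed enumerable } q \text{ with } \textstyle\sum_nq(n)\le1,\\
&c)\ \ \textstyle\sum_{2^k\le n<2^{k+1}}2^{-K(n)}\overset{\times}{=}2^{-K(k)}.
\end{aligned}\tag{1}
$$

**Stationary priors.** A finite measure $Q$, of mass $Q(\epsilon)$, is *stationary* if

$$Q(x)=\sum_aQ(xa)=\sum_aQ(ax)\quad\text{for all }x.\tag{2}$$

It extends to a shift-invariant measure on two-sided sequences. A *stationary source* is a stationary probability measure. It need not be computable.

An enumerable probability measure is computable. So, as in the case of $M$, we have to allow some probability to be missing. Up to a constant factor, $M$ is the largest enumerable function lying below a probability measure. Accordingly, I call $g\ge0$ *substationary* if it lies below a stationary source.

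**The envelope.** Write a string $v$ at a fixed place on the integer line, and consider strings $yvz$ written around it. Two such placed strings *clash* if they disagree at a position that both occupy. A *packing around $v$* is a finite set $\mathcal F$ of pairwise clashing placed strings $yvz$. The same string may appear in several placements. For $v=\epsilon$ the fixed place is a gap between two positions, called the origin. Define

$$\hat g(v):=\sup_{\mathcal F}\sum_{x\in\mathcal F}g(x),\qquad\|g\|:=\hat g(\epsilon).\tag{3}$$

The map $g\mapsto\hat g$ is monotone, homogeneous and subadditive, and it commutes with increasing limits. It is computable on rational functions of finite support. It also has these properties (proofs in Appendix A):

$$
\begin{aligned}
&a)\ \ \hat g\ge g,\quad \hat g(v)\ge\textstyle\sum_a\hat g(va),\quad \hat g(v)\ge\sum_a\hat g(av),\\
&b)\ \ \text{if } g\le Q \text{ with } Q \text{ stationary, then } \hat g\le Q,\\
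&c)\ \ g \text{ is substationary if and only if } \|g\|\le1,\\
&d)\ \ \text{if } g\le\nu \text{ for a semimeasure } \nu, \text{ and } g(x)=0 \text{ for } |x|\ge m+L,\\
&\quad\ \ \text{then } \textstyle\sum_{|v|=m}\hat g(v)\le L\,\nu(\epsilon).
\end{aligned}\tag{4}
$$

The norm $\|g\|$ is a fractional relative of the cycle cover bound for shortest superstrings [BJLTY94, GKLMN18].

**The universal element.** List all enumerable functions, and freeze each enumeration just before its first stage of norm greater than 1. By (4c) this gives an effective list $g^1,g^2,\dots$ of exactly the enumerable substationary functions. Set

$$S:=\sum_i2^{-K(i)}\,\widehat{g^i}.\tag{5}$$

Then $S$ is enumerable and substationary, and it satisfies both inequalities in (4a) with $S$ in place of $\hat g$. In particular it is a semimeasure. It *dominates every enumerable substationary $g$*, with $2^{-K(g)}g\overset{\times}{\le}S$. This determines $S$ up to a constant factor, which affects none of the results below.

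Every computable stationary source $\mu$ therefore has redundancy

$$D_n(\mu\|S):=\mathbf E_\mu\Big[\log\frac{\mu(\omega_{1:n})}{S(\omega_{1:n})}\Big]\overset{+}{\le}K(\mu).$$

So the total error and loss bounds of [Hut07, Sec. 2] apply to $S$ on these sources.

**First comparison with $M$.** Put $\sigma(n):=2^{-K(\lfloor\log n\rfloor)}/n$. For all nonempty $x$,

$$\sigma(|x|)\,M(x)\overset{\times}{\le}S(x)\overset{\times}{\le}M(x).\tag{6}$$

The second inequality is the universality of $M$. For the first, restrict $M$ to lengths below $2^{k+1}$. By (4d) the restriction has norm at most $2^{k+1}$. After division by this number it is substationary and has complexity $\overset{+}{\le}K(k)$.

## 3 Magic Numbers without a Clock

I now show that stationarity smooths the spikes for an event never seen, and amplifies them after an event seen once.

**Monotone sequences.** If $s_n$ is enumerable and nonincreasing with $\sum_ns_n\le1$, then

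$$s_n\overset{\times}{\le}\sigma(n).\tag{7}$$

Indeed $\sum_{k\ge1}2^{k-1}s_{2^k}\le1$, so (1b) gives $s_{2^k}\overset{\times}{\le}2^{-k-K(k)}$.

**The law of succession.** Let $\mu$ be a computable stationary source that never emits the letter $a$. Then

$$\mathbf E_\mu[S(a|\omega_{1:n})]\overset{\times}{=}\sigma(n),\qquad\text{in particular}\qquad S(0|1^n)\overset{\times}{=}\frac{2^{-K(\lfloor\log n\rfloor)}}{n}.\tag{8}$$

*Proof.* Let $s_n$ be the sum of $S(xa)$ over all $x\in\mathcal X^n$ not containing $a$. It is nonincreasing because $S(y)\ge\sum_bS(by)$. Also $\sum_ns_n\le1$, because these strings $xa$ form a prefix-free set. Now $\mu\overset{\times}{\le}S$ and (7) give the upper bound.

For the lower bound let $L=2^{\lfloor\log n\rfloor+1}$. Concatenate independent blocks, each consisting of $L$ letters drawn from $\mu$ followed by $a$, and start at a uniformly random phase. This stationary source shows $S(xa)\overset{\times}{\ge}\sigma(n)\mu(x)$ for $|x|=n$. Finally, $\sum_{|x|=n}\mu(x)^2/S(x)\ge1$ by the Cauchy–Schwarz inequality. ∎

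By (1c), $\sigma(n)$ has the same order as the average of $M(0|1^t)$ over the dyadic range containing $n$. This confirms Hutter's remark. Individual days are no longer magic; only orders of magnitude are.

**One exception restarts the clock.** Let $\alpha$ be a computable sequence with a prefix that occurs in $\alpha$ only once. For every wrong letter $a\ne\alpha_{n+1}$ (proof in Appendix A),

$$S(\alpha_{1:n})\overset{\times}{=}\sigma(n)\qquad\text{and}\qquad S(a|\alpha_{1:n})\overset{\times}{=}2^{K(\lfloor\log n\rfloor)-K(n)}.\tag{9}$$

The last quantity is bounded away from zero when $n$ is a power of two. So *$S$ never learns $0111\ldots$*. After one white raven followed by black ones only, it expects another white raven with constant probability at every time $2^k$. Normalizing $S$ only increases this probability.

Combining (6) and (9) gives the exact price of stationarity on individual strings:

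$$\max_{|x|=n}\ \log\frac{M(x)}{S(x)}=\log n+K(\lfloor\log n\rfloor)+O(1).\tag{10}$$

## 4 The Price of Stationarity

The sequences in (9) have a distinguished beginning, so it is no surprise that $S$ does badly on them. The fair test is a stationary source $\mu$. I measure the advantage of $M$ by

$$\Gamma_n(\mu):=D_n(\mu\|S)-D_n(\mu\|M)=\mathbf E_\mu\Big[\log\frac{M(\omega_{1:n})}{S(\omega_{1:n})}\Big].$$

By (6), $\Gamma_n$ is bounded below by a constant. All bounds in this section are proved in Appendix A.

**For an ideal Bayesian, stationarity is free.** There is a stationary source $Q^*$ such that

$$D_n(\mu\|Q^*)\le D_n(\mu\|M)+\log\mathrm e\qquad\text{for all }n\text{ and all stationary sources }\mu.\tag{11}$$

This is in the spirit of the Hunt–Stein theorem, by which invariant problems have good invariant solutions. The proof adapts Levin's construction of a neutral measure [Lev76, BGHRS11], and gives no way of enumerating $Q^*$.

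**Upper bounds.** Uniformly in $n\ge2$ and in the stationary source $\mu$,

$$a)\ \ \Gamma_n(\mu)\overset{+}{\le}K(n),\qquad\quad b)\ \ \Gamma_n(\mu)\overset{+}{\le}\tfrac12\log n+8\log\log n.\tag{12}$$

By (12a), the clock gives no advantage precisely at the magic times. For most $n$, however, (12a) saves nothing over the $\log n$ in (10). Bound (12b) halves it.

The idea behind (12b) is to match $M$ separately at about $\sqrt n$ checkpoint lengths. Probability that $M$ loses between two checkpoints is lost only once, and should cost only $\sqrt n$ shifted copies. This accounting fails if the lost strings pile up at the same places. The main work is to prevent such piles without knowing which strings will be lost.

**Lower bounds.** For every sufficiently large $N$ there are $n\le N$ and a finite-state stationary source $\mu$ with

$$\Gamma_n(\mu)\ge\tfrac12\log N-3\log\log N\qquad\text{and}\qquad D_n(\mu\|M)\overset{+}{\le}2\log\log N.\tag{13}$$

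Thus $M$ predicts this source almost perfectly up to time $n$, while $S$ does not. Moreover $K(n)\overset{+}{\le}\frac12\log N+2\log\log N$, so both bounds in (12) are attained up to $O(\log\log N)$.

A single source can witness the gap. In the weak topology on stationary sources,

$$\limsup_{n\to\infty}\frac{\Gamma_n(\mu)}{\log n}=\frac12\qquad\text{for a comeager set of }\mu,\text{ all of them ergodic.}\tag{14}$$

These sources are incomputable, since $\Gamma_n(\mu)\overset{+}{\le}K(\mu)$ for computable $\mu$. As $S$ is maximal, *every* enumerable substationary prior loses at least as much on them, up to a constant.

The lower bound uses about $\sqrt n$ interleaved tracks of coin flips. Once $S$ has committed probability to strings of the current length, a new parity constraint on one track refutes some of them. A prior with a clock loses probability only on the starting phases concerned. A stationary prior has also paid for all shifts of the refuted strings. The trick can be repeated about $\sqrt n$ times before the length reaches $n$.

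**Relation to earlier bounds.** B. Ryabko's computable predictor has redundancy $o(n)$ on every stationary source [Rya88], a scale too coarse to separate $S$ from $M$. The closest comparison theorem is due to D. Ryabko [Rya18]. For any class of sources and any predictor, he finds a discrete mixture over the class whose excess redundancy is at most $8\log n+O(\log\log n)$. His mixture need not be enumerable, and his lower bound, for a class of point masses, may grow arbitrarily slowly. Bounds (12)–(14) settle the corresponding effective problem for stationary sources, including the leading constant.

The covering step (15) below is a greedy argument related to his. Defeating an enumeration by waiting for it to commit probability is a method of Gács [Gác83]. Andreev and Kumok [AK14] use it to obtain another gap that disappears when enumerability is dropped.

## 5 Discussion

**Limitations and open problems.** Bounds (12)–(14) concern expected redundancy. I do not know whether $\log(M/S)\le(\frac12+o(1))\log n$ holds eventually along almost every trajectory of every stationary source. The lower bound is proved for infinitely many $n$. By (12a) it cannot hold for all $n$, and whether it holds for most $n$ is open. I have not optimized the $\log\log n$ terms.

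**Summary.** Imposing time symmetry on universal prediction has these benefits (+) and costs (−):

- (+) an essentially unique universal prior still exists,
- (+) it has bounded redundancy on every computable stationary source,
- (+) its law of succession has no magic days,
- (−) one unrepeated event creates spikes of constant height,
- (−) it loses up to $\log n+K(\lfloor\log n\rfloor)$ bits on individual strings,
- (−) it loses up to about $\frac12\log n$ bits on stationary sources.

**Conclusion.** A prior can match $M$ on all stationary sources and be enumerable, as $M$ itself shows. It can match $M$ and be stationary, by (11). It cannot have all three properties. For a learner whose prior must be enumerated, a clock is worth as much as one real parameter, even in a world whose laws never change.

## A Proofs of (4), (9), and (11)–(14)

**Proof of the envelope properties (4).** (a) The set $\{v\}$ is a packing around $v$. Packings around $va$ for different letters $a$ combine into one around $v$, and likewise for $av$.

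(b) Clashing strings describe disjoint events, all contained in the event that $v$ occurs at its place.

(c) Necessity follows from (b). For sufficiency, let $Q(\epsilon)=1$ and choose $Q(a)\ge\hat g(a)$ summing to 1. Suppose $Q\ge\hat g$ is defined up to length $m+1$ and satisfies (2) for $|x|\le m$. For $|v|=m$ put

$$r_a=Q(av)-\sum_b\hat g(avb),\qquad c_b=Q(vb)-\sum_a\hat g(avb).$$

These numbers are nonnegative by (a), and $\sum_ar_a=\sum_bc_b=:d$. Setting $Q(avb)=\hat g(avb)+r_ac_b/d$, with $0/0=0$, continues the induction.

(d) Only strings $yvz$ with $|y|<L$ contribute to $\hat g(v)$. For fixed $y$, the strings $z$ in a packing form a prefix-free set, so they contribute at most $\nu(yv)$. For each value of $|y|$, the sum of $\nu(yv)$ over $y$ and $v$ is at most $\nu(\epsilon)$. ∎

**Proof of (9).** Let $w=\alpha_{1:l}$ occur in $\alpha$ only once. For $n\ge l$ and $0\le j\le n-l$, place $\alpha_{1:n}$ with $j$ letters to the left of the origin. All these strings occupy the first $l$ positions to its right. Two of them with different $j$ clash, since otherwise the one starting later would exhibit a second occurrence of $w$ inside the other.

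Taking $j=n-l$ gives $\sum_{n\ge l}S(\alpha_{1:n})\le\|S\|\le1$. Hence $S(\alpha_{1:n})\overset{\times}{=}\sigma(n)$ by (7) and (6).

Now append a wrong letter $a\ne\alpha_{n+1}$ to each placed string. Strings with equal $j$ then clash as well, so

$$\sum_{n\ge l}(n-l+1)\sum_{a\ne\alpha_{n+1}}S(\alpha_{1:n}a)\le1.$$

By (1b), $S(\alpha_{1:n}a)\overset{\times}{\le}2^{-K(n)}/n$. The source that repeats $\alpha_{1:n}a$ periodically, from a random phase, gives the reverse inequality. Division by $S(\alpha_{1:n})$ completes the proof. ∎

**Proof of (11).** Stationary sources form a compact convex set. On pairs of them define

$$F(Q,\mu)=\mathbf E_\mu\Big[\sup_n\log^+\frac{M(\omega_{1:n})}{Q(\omega_{1:n})}\Big].$$

This is lower semicontinuous in $Q$ and affine in $\mu$. The minimal strings with $M(x)\ge2^zQ(x)$ are prefix-free, so their $Q$-probability is at most $2^{-z}$. Integrating over $z\ge0$ gives $F(Q,Q)\le\log\mathrm e$.

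Hence the compact sets $C_\mu=\{Q:F(Q,\mu)\le\log\mathrm e\}$ have the property that the convex hull of any $\mu_1,\dots,\mu_m$ lies in $C_{\mu_1}\cup\dots\cup C_{\mu_m}$. By Fan's lemma [Fan61], such a family has a common point $Q^*$. ∎

**Covering one length.** Let $F$ be an enumerable function on $\mathcal X^m$, and let $\delta>0$ be rational. One can compute stationary measures $Q_1\le Q_2\le\cdots$ such that, for every stage $t$ and every stationary source $\mu$,

$$\mu\{v\in\mathcal X^m:F_t(v)>Q_t(v)\}\le\delta\qquad\text{and}\qquad Q_t(\epsilon)\le\frac1\delta\sum_vF_t(v).\tag{15}$$

*Proof.* The length-$m$ marginals of stationary sources form a rational polytope. Extend each vertex to a stationary Markov source. It suffices to satisfy the first condition for these finitely many sources.

Start with $Q=0$. At stage $t$ let $A=\{v:F_t(v)>Q(v)\}$. While some vertex source has $\mu(A)>\delta$, add $\eta\mu$ to $Q$, where $\eta$ is the least amount that removes a string from $A$. The loop ends because $A$ shrinks. Each addition raises $Q(\epsilon)$ by $\eta$ and raises $\sum_v\min\{F_t(v),Q(v)\}$ by more than $\delta\eta$. The latter sum never decreases, also between stages, and is at most $\sum_vF_t(v)$. ∎

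**Proof of (12a).** Apply (15) to $M$ on $\mathcal X^n$ with $\delta=2^{-j}$. The limit $Q$ is enumerable and has mass at most $2^j$, so $S\overset{\times}{\ge}2^{-K(n)-K(j)-j}Q$. Take a stage with $M_t\ge M/2$ on $\mathcal X^n$. Then (15) shows that $\log(M/S)$ exceeds $K(n)+3j+O(1)$ with $\mu$-probability at most $2^{-j}$. This holds for all $j\ge1$, which bounds the expectation. ∎

**Proof of (12b).** Fix $k\ge4$, and put $p=2^k$ and $\delta=k^{-2}$. For $3\le i<p$, *band $i$* consists of the strings with $ip\le|x|<(i+1)p$. I construct an enumerable function of norm $O(k^6p)$ that is comparable to $M$ on typical strings in each band.

*Step 1: checkpoints.* For $0\le j\le p$, apply (15) to $M$ on $\mathcal X^{jp}$. This gives measures $Q^j_t$ whose limit $Q^j$ has mass at most $1/\delta$. An input tape *passes checkpoint $j$ by stage $t$* if, for some $s\le t$, it has printed a prefix $y$ of length $jp$ within $s$ steps, and $M_s(y)\le Q^j_s(y)$.

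The tapes that print $y$ and ever pass $j$ form an increasing union of sets of measure at most $Q^j(y)$. Summing over the extensions $y$ of $x$ gives

$$\lambda\{\text{tapes that print }x\text{ and pass }j\}\le Q^j(x)\qquad\text{for }|x|\le jp.\tag{16}$$

Round $i$ down and up at every dyadic scale:

$$A(i)=\{2^h\lfloor i/2^h\rfloor:0\le h<k\},\qquad B(i)=\{2^h\lfloor i/2^h\rfloor+2^h:0\le h<k\}.$$

The elements of $A(i)$ are at most $i$, and those of $B(i)$ lie in $(i,p]$. If $i<i'<p$, then $A(i')$ meets $B(i)$: take $h$ to be the highest binary digit in which $i$ and $i'$ differ.

For $x$ in band $i$, let $g^i_t(x)$ be the measure of the tapes that, by stage $t$, have printed $x$ and passed all checkpoints in $A(i)$. Outside band $i$ put $g^i_t=0$. By (15), for each stationary source $\mu$, stage $t$ and length $n$ in band $i$,

$$\mu\{x\in\mathcal X^n:g^i_t(x)\ne M_t(x)\}\le k\delta.\tag{17}$$

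Let $\Pi_i$ be the set of tapes for which $i$ is the largest band index such that all of $A(i)$ is eventually passed. These sets are disjoint. A tape counted in $g^i=\lim_tg^i_t$ either lies in $\Pi_i$ or passes a checkpoint in $B(i)$. By (16),

$$g^i\le\nu_i+\sum_{j\in B(i)}Q^j,$$

where $\nu_i(x)$ is the measure of the tapes in $\Pi_i$ that print $x$, restricted to band $i$.

Put $m_i=(i-1)p$. Band $i$ has lengths below $m_i+2p$, so (4b) and (4d) give

$$\sum_i\sum_{|v|=m_i}\widehat{g^i}(v)\le\sum_i\Big(2p\,\lambda(\Pi_i)+\frac k\delta\Big)\le2k^3p.\tag{18}$$

*Step 2: balancing.* Apply (15) to $\widehat{g^i}$ on $\mathcal X^{m_i}$, with stages $\widehat{g^i_t}$. This gives stationary measures $R^i_t$ with limit $R^i$. By (18), $\sum_iR^i(\epsilon)\le2k^5p$.

Call $v\in\mathcal X^{m_i}$ *overloaded* at stage $t$ if $\widehat{g^i_t}(v)>R^i_t(v)$. For $x$ in band $i$, list its substrings of length $m_i$ from left to right. Call $x$ *balanced* at stage $t$ if, in every initial and every final segment of this list, at most half the entries are overloaded.

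The maximal ergodic inequality says that a stationary binary process with mean at most $\delta$ has an initial average above $\frac12$ with probability at most $2\delta$. Applying it in both time directions gives, for every stationary source $\mu$ and length $n$ in band $i$,

$$\mu\{x\in\mathcal X^n:x\text{ is not balanced at stage }t\}\le4\delta.\tag{19}$$

Let $f^i(x)$ be the supremum of $g^i_t(x)$ over the stages at which $x$ is balanced, and $0$ if there are none. This function is enumerable. I claim that

$$\|f^i\|\le4(k+1)\,R^i(\epsilon).\tag{20}$$

*Step 3: proof of (20).* Drop the index $i$. Let $\mathcal F$ be a packing around $\epsilon$ of strings in the band, each balanced at some chosen stage $t(x)$. It suffices to bound $\sum_{x\in\mathcal F}g_{t(x)}(x)$.

First, there is a packing $\mathcal C$ around $\epsilon$, of strings of length $m-2p$, such that every member of $\mathcal F$ extends a member of $\mathcal C$. Start from $\{\epsilon\}$ and increase the length one letter at a time. The members of $\mathcal F$ extending a shorter placed string $c$ either all extend it on the left or all extend it on the right. Otherwise one would extend it only on the left and another only on the right, and these two would not clash. Replace $c$ by its one-letter extensions on a common side.

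Now let $x\in\mathcal F$ extend $c\in\mathcal C$ by $\alpha$ letters on the left and $\beta$ on the right, so that $3p\le\alpha+\beta<4p$. Consider the placed strings $v$ of length $m$ with $c\subseteq v\subseteq x$. Each adds $d$ letters to the right of $c$ and $2p-d$ to the left, where $0\le d\le\min\{\beta,2p\}$ and $2p-d\le\alpha$. Their number $J$ satisfies, for each such $d$,

$$J=\min\{\alpha,\ \beta,\ 2p,\ \alpha+\beta-2p\}+1\ \ge\ \min\{d,2p-d\}+1.$$

Since $\min\{\alpha,\beta\}<2p$, one of these $v$ shares an end with $x$. They therefore form an initial or final segment of the list for $x$, and at least $J/2$ of them are not overloaded at stage $t(x)$. Their weights $w_d:=2/(\min\{d,2p-d\}+1)$ sum to at least 1. Consequently

$$\sum_{x\in\mathcal F}g_{t(x)}(x)\le\sum_{c\in\mathcal C}\ \sum_{d=0}^{2p}w_d\sum_v\ \sum_xg_{t(x)}(x).$$

Here $v$ ranges over the extensions of $c$ with offset $d$. The innermost sum ranges over those $x\in\mathcal F$ extending $v$ for which $v$ is not overloaded at stage $t(x)$.

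These $x$ form a packing around $v$. If $t^*$ is the latest of their stages, the innermost sum is at most

$$\hat g_{t^*}(v)\le R_{t^*}(v)\le R(v).$$

By stationarity, $\sum_vR(v)=R(c)$ and $\sum_{c\in\mathcal C}R(c)\le R(\epsilon)$. Finally $\sum_dw_d\le4(1+\ln(p+1))\le4(k+1)$. This proves (20).

*Step 4: conclusion.* The function $f=\sum_if^i$ is enumerable uniformly in $k$, and $\|f\|\le10k^6p$. By (4c) and (1a), $S\overset{\times}{\ge}f/(k^8p)$.

Given $n\ge64$, choose $k$ with $4^{k-1}\le n<4^k$. Then $n$ lies in one of the bands, and $p\le2\sqrt n$. Take a stage with $M_t\ge M/2$ on $\mathcal X^n$. By (17) and (19), $f\ge M/2$ outside a set of $\mu$-probability at most $(k+4)/k^2$. Off that set,

$$\log(M/S)\overset{+}{\le}\tfrac12\log n+8\log k.$$

On that set, $\log(M/S)=O(k)$ by (6), which contributes $O(1)$ to the expectation. Since $k\le\log n$, (12b) follows. ∎

**Proof of (13).** Fix a string $u$ of length at least 2 that contains a $0$, and fix $k\ge2$. Put

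$$b=|u|+3,\qquad r=2^k,\qquad p=k2^k,\qquad T=bp.$$

Constants in this proof may depend on $u$, but not on $k$.

*The sources.* A *cell* has the form $z\,0\,u\,0$, where the position $z$ is a *hole* to be filled with a bit. Arrange cells periodically, replacing $u$ by $1^{|u|}$ in every $p$-th cell. The period is $T$. The string $1^{|u|}$ occurs only at these markers, so every window of length at least $T+b$ reveals its starting phase modulo $T$. The holes form $p$ *tracks*, according to their positions modulo $T$.

Let $\mu_0$ choose a uniformly random phase and fill all holes with independent fair bits. In round $j=1,2,\dots$ one previously untied track will be *tied*. Its bits are then drawn uniformly from the solutions of

$$z_{t+2jT}=z_t\oplus\kappa_j\qquad\text{for all holes }t\text{ on the track},$$

independently of the other tracks, where $\kappa_j\in\{0,1\}$. Let $\mu_j$ be the source after $j$ rounds. It is stationary and finite-state, and its support is contained in that of $\mu_{j-1}$.

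Put $n_j=2jT+b$. A window of length $n_j$ contains $2j+1$ bits from the track of its first hole, and $2j$ bits from every other track. Any $2j$ consecutive bits of the track tied in round $j$ are still uniform. Hence, for $|x|=n_j$,

$$
\begin{aligned}
\mu_j(x)&\le2\mu_{j-1}(x)&&\text{if the first hole of }x\text{ is on the track tied in round }j,\\
\mu_j(x)&=\mu_{j-1}(x)&&\text{otherwise.}
\end{aligned}\tag{21}
$$

*The rounds.* In round $j\le r$, let $W_s$ be the set of strings of length $n_j$ with positive $\mu_{j-1}$-probability and starting phase $s$. These sets are disjoint, and $\mu_{j-1}(W_s)=1/T$. Call $s$ *fresh* if its first hole is on an untied track.

Enumerate $S$ until some fresh phase has $S_t(W_s)>2/(rT)$. Split $W_s$ according to the parity $z\oplus z'$ of the first and last bit of that track. One part, $E_j$, has $S_t(E_j)>1/(rT)$. Tie the track, taking $\kappa_j$ to be the opposite parity. Then $\mu_{j'}(E_j)=0$ for all $j'\ge j$.

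*Some round never ends.* Suppose all $r$ rounds end. Place each string of $E_j$ in all $T$ positions having between $(j-1)T$ and $jT-1$ letters to the left of the origin. These placed strings form a packing, for the following reasons.

- Different strings of $E_j$ in the same position clash.
- Strings of $E_j$ in different positions overlap in more than $T+b$ letters. They have the same starting phase and are shifted by less than $T$, so their markers make them clash.
- For $i<j$, the interval occupied by a string of $E_i$ lies inside that of any string of $E_j$. The first has $\mu_{j-1}$-probability zero and the second does not, so they clash.

Thus $\|S\|\ge\sum_{j=1}^rT\,S(E_j)>1$, a contradiction.

Let $j\le r$ be the round that never ends, and put $\mu=\mu_{j-1}$ and $n=n_j$. Every fresh phase has $S(W_s)\le2/(rT)$. The other phases form a fraction $\gamma\le r/p=1/k$ of all phases. Apply the log-sum inequality to each fresh $W_s$, and to the union of the others:

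$$D_n(\mu\|S)\ge(1-\gamma)\log\frac r2+\gamma\log\gamma\ge k-3.\tag{22}$$

*A prior with a clock keeps up.* Put $P(x)=\mu_0(x)$ for $|x|\le n_1$. When round $i\ge2$ begins, define $P$ on lengths $n_{i-1}<|x|\le n_i$ by

$$P(x)=\begin{cases}\mu_{i-1}(x)&\text{if the starting phase of }x\text{ is fresh,}\\ \frac12\mu_{i-1}(x)&\text{otherwise.}\end{cases}$$

On lengths never reached, $P=0$. The semimeasure inequality holds within each range of lengths. At the boundaries it follows from (21), because each track is tied at most once.

So $P$ is an enumerable semimeasure with $K(P)\overset{+}{\le}K(k)$, and $P\ge\mu/2$ on $\mathcal X^n$. Therefore $D_n(\mu\|M)\overset{+}{\le}2\log k$. With (22) this gives

$$\Gamma_n(\mu)\overset{+}{\ge}k-2\log k,\qquad2^k\le n\le3bk4^k.\tag{23}$$

Also $K(n)\overset{+}{\le}k+2\log k$, since $k$ and $j\le2^k$ determine $n$. Taking $u=00$ and the largest $k$ with $3bk4^k\le N$ proves (13). ∎

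**Proof of (14).** Each $\Gamma_n$ is continuous in $\mu$. Hence

$$O_N=\{\mu:\Gamma_n(\mu)>\tfrac12\log n-3\log\log n\ \text{ for some }n\ge N\}$$

is open. By (23), for each $u$ and all sufficiently large $k$, the source constructed above lies in $O_N$.

Periodic sources are dense among stationary sources, and the ergodic ones form a dense $G_\delta$ set [Par61]. Given a periodic source with period string $w$, take $u=w^m0$. The constructed source then consists of runs $w^m$, apart from four letters per cell and one cell in every $p$. Choosing first $m$ and then $k$ large makes it as close to the periodic source as we wish. So $O_N$ is dense.

By Baire's theorem, the ergodic sources in $\bigcap_NO_N$ form a comeager set. On this set the upper limit in (14) is at least $\frac12$, and by (12b) it is at most $\frac12$. ∎
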